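# A Power Envelope for Selective Tests after Marginal Screening in Logistic Regression with Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective test keeps its level conditionally on the design and on the set of selected variables. Umezu and Takeuchi proposed such a test for logistic regression after marginal screening of $K$ out of $d$ variables. They assumed $K^3/n\to0$ and suggested that their conditions can be weakened. We determine how far *any* selective test can go in a Gaussian design made of independent noise regressors and a fixed block of regressors correlated with the response. The tested variable lies in the block, $K\le n$, $d/K\to\infty$ and $\log d=O(\sqrt n)$. Let $\gamma=K\log(d/K)/n$.

If $\gamma\le(2-\varepsilon)\log\log(d/K)$, the best local power is that of a normal shift with information $nv(\gamma)$, for an explicit function $v(\gamma)\asymp e^{-\gamma/2}/\sqrt{1+\gamma}$. In this range, full efficiency is possible exactly when $\gamma\to0$. The usual score test in the selected model, with an intercept added, attains the envelope, and its conditional level converges in probability to the nominal level. If $\gamma\ge(2+\varepsilon)\log\log(d/K)$, the design and the selected set determine all the responses with probability tending to one. No selective test then has asymptotic power above its level, however strong the signal.

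## 1 Introduction

When regressors far outnumber observations, it is common to keep a short list of them and test the coefficients on that list. Since the list depends on the response, the usual null distributions need not apply. *Selective inference* deals with this by requiring the level to hold conditionally on the selected set (Fithian et al., 2014; Lee et al., 2016).

Umezu and Takeuchi (2019) develop this approach for binary responses. They keep the $K$ columns of the design that have the largest absolute inner products with the response, fit a logistic model, and compute truncated normal $p$-values. They assume that $K^3/n\to0$, their condition (C3), and that selected and unselected columns are nearly orthogonal, their condition (C4). For sure screening they quote the range $\log d=O(n^\xi)$ with $\xi<1/2$. From simulations with Gaussian designs they suggest that (C3) and (C4) can be relaxed. They also find their test more powerful than data splitting in almost all of their settings.

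We ask how far such conclusions can be extended if the test may be replaced by any other selective test. We use a Gaussian design in which a fixed block of variables, including the tested one, is selected with probability tending to one. The remaining selected variables are pure noise. Their identities nevertheless carry information about the response, and conditioning removes it. The loss is governed by $\gamma=K\log(d/K)/n$. For $K\le n$, $d/K\to\infty$ and $\log d=O(\sqrt n)$, we prove the following.

**Envelope.** If $\gamma\le(2-\varepsilon)\log\log(d/K)$, the best selective test has the local power of a normal shift with information $nv(\gamma)$ (Theorem 1). Here $v(\gamma)$ is the mean squared error of predicting a label from its regressors and one observation of that label in Gaussian noise. The bound applies even if all nuisance parameters are known and the signs are not conditioned on.

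**Attainment.** In the same range, the ordinary score test in the selected model with an intercept has asymptotically correct conditional level and attains the envelope (Theorem 2).

**Collapse.** If $\gamma\ge(2+\varepsilon)\log\log(d/K)$, then with probability tending to one no other response vector gives the same selected set. Every selective test is then asymptotically powerless (Theorem 3).

The main step compares top-$K$ selection with a Gaussian channel. The selected set carries about $K\log(d/K)$ nats, but the comparison costs only $O(K\log\log(d/K))$ nats. This error is small enough to follow the conditional distribution up to the constant at which it collapses.

Section 2 reviews earlier work, and Section 3 gives the setting. The results are stated in Section 4 and proved in Section 5. Section 6 lists what remains open.

### Notation

The rows of $X\in\mathbb R^{n\times d}$ are $x_i$ and its columns are $\tilde x_j$. The matrix $X_J$ consists of the columns in $J$, and $X_{-1}$ of all columns but the first. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_1$ for the $\ell_1$ norm. Let $\psi(s)=\log(1+e^s)$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

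## 2 Selective Inference and Related Works

### 2.1 Selective Inference for Binary Responses

For a given design, a selection rule partitions $\{0,1\}^n$ into cells, and a selective test must have level $\alpha$ within each cell. It can therefore use only the variation of the response inside the observed cell. Fithian et al. (2014) measure this by the *leftover Fisher information*. If the relevant statistic is constant on the cell, the conditional power cannot exceed $\alpha$. Nakamura (2026, Proposition 4.2) records this fact for classification trees. Our aim is to find how much variation the cells of marginal screening contain.

### 2.2 Related Works

Lee and Taylor (2014) gave exact tests after marginal screening in the Gaussian linear model. Without normality, Tian and Taylor (2017) prove convergence of the truncated normal pivot in high dimensions. Tibshirani et al. (2018) prove it in fixed dimension and give a high dimensional example in which it fails. These results concern the level of one particular statistic.

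The cost of conditioning has also been studied. Kivaranovic and Leeb (2021) and Hoff and Tokdar (2025) show that conditional intervals can have infinite expected length in normal models. Liu et al. (2018) gain power by conditioning on less, and Goeman and Solari (2022) give conditions under which conditional procedures are inadmissible among unconditional ones.

The closest work we know is Ota (2026). It treats the Lasso in the Gaussian linear model with $d$ proportional to $n$, finds the local shape of the selection region, and bounds the length of conditional intervals from below. Here $K/d\to0$, the response is discrete, and we obtain the limiting power of the best test with its exact constant. We know of no earlier version of this envelope, or of the threshold in Theorem 3.

### 2.3 Beyond Selective Inference

Selecting on a response with added Gaussian noise is a known way to preserve information (Tian and Taylor, 2018; Rasines and Young, 2023). We find that screening many noise variables has a similar effect, although no noise is added. The use of extreme Gaussian projections to convey a little information about a vector also appears in lossy compression (No and Weissman, 2016).

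Recovering a binary vector from thresholded random projections is the teacher–student perceptron problem (Gardner and Derrida, 1989; Györgyi, 1990). Barbier et al. (2019) analyze it for a fixed output channel and $d$ proportional to $n$. Dasgupta and Tosh (2020) study the geometry of top-$K$ codes on the sphere.

Three devices in our proofs are borrowed. We transfer very unlikely events from a planted model, as in Achlioptas and Coja-Oghlan (2008). We prove conditional normality of a random projection by drawing two copies, as in Diaconis and Freedman (1984). Theorem 3 uses a first moment count in the manner of Gardner and Derrida.

## 3 Setting and Assumptions

Fix an integer $a\ge1$, and let $A=\{1,\dots,a\}$ and $B=\{a+1,\dots,d\}$. The pairs $(y_i,x_i)$ are independent, with
$$
x_i\sim N\!\left(0,\begin{pmatrix}\Gamma&0\\0&I_{d-a}\end{pmatrix}\right),\qquad P(y_i=1\mid x_i)=\psi'(x_i^\top\beta).
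$$
Here $\Gamma$ is a fixed positive definite matrix and $\beta$ is supported on $A$. By symmetry, $y$ is uniform on $\{0,1\}^n$ when we do not condition on $X$. It is also independent of $X_B$.

### 3.1 Marginal Screening and Selection Event

For nonzero $u\in\{0,1\}^n$, let $\hat S(u)$ index the $K$ largest values of $|\tilde x_j^\top u|$. Ties have probability zero. Set $\hat S(0)=\emptyset$ and $\hat S=\hat S(y)$. Define
$$
k=K-a,\qquad D=d-a,\qquad L=\log(D/k),\qquad \gamma=kL/n .
$$
We assume throughout:

**(A1)** $a<K\le n$, $L\to\infty$ and $\log d=o(n)$.

Then $L=\log(d/K)+O(1)$ and $\gamma=K\log(d/K)/n+o(1)$, in agreement with the introduction.

### 3.2 Selective Test

We test $\mathrm H_0:\beta_1=0$. A test is a function $\phi(X,y)\in[0,1]$. For a null parameter $\beta^0$, its selective type I error at the observed set is the random variable
$$
\alpha_\phi=E_{\beta^0}[\phi\mid X,\hat S=S]\big|_{S=\hat S}.
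$$
A *selective test of level $\alpha\in(0,1)$* has $\alpha_\phi\le\alpha$ for every null parameter. We condition on $X$ because Umezu and Takeuchi treat it as fixed. A test that is valid given the selected signs as well is also valid in this sense. Our upper bounds on power use the constraint at a single $\beta^0$ only.

Theorems 1 and 2 need two further conditions.

**(A2)** $\beta^0$ is supported on $A\setminus\{1\}$, its entries $\beta_A^0$ are fixed, and $(\Gamma\beta^0_A)_j\ne0$ for every $j\in A$.

**(A3)** $\limsup\gamma/\min\{2\log L,\ \log n\}<1$.

Condition (A2) says that every variable in the block is marginally correlated with the response. It gives $P(A\subset\hat S)\to1$, so sure screening holds and the hypothesis is actually tested. An example is $a=2$, $\Gamma_{12}\ne0$ and $\beta_A^0=(0,1)^\top$. If $\log d=O(\sqrt n)$, condition (A3) is simply $\limsup\gamma/\log L<2$.

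To define the alternatives, write $\tilde x_1=X_{A\setminus\{1\}}b+\sigma g$, where $\sigma>0$ and $g\sim N(0,I_n)$ is independent of $X_{-1}$. Let $\eta=X\beta^0$. Let $P_\theta$ be the law of $(X,y)$ when the linear predictor is $\eta+\theta g$. Under $P_\theta$ we have $\beta_1=\theta/\sigma$. This is the usual least favorable path through $\beta^0$.

## 4 Main Results

Let $G\sim N(0,1)$ be independent of $\eta_1$, and define
$$
v(\gamma)=e^{-\gamma/2}\,E\left[\frac1{4\cosh(\eta_1/2)\cosh(\eta_1/2+\sqrt\gamma\,G)}\right].\tag{1}
$$
The value $v(0)=E\psi''(\eta_1)$ is the Fisher information about $\theta$ in one observation. The function $v$ is continuous, and Lemma 1 shows that $v(\gamma)<v(0)$ for $\gamma>0$ and that $v(\gamma)\asymp e^{-\gamma/2}/\sqrt{1+\gamma}$.

**Theorem 1.** *Suppose that (A1)–(A3) hold. Fix $h>0$ and let $\theta=h/\sqrt{nv(\gamma)}$. Every sequence of tests with $\alpha_\phi\le\alpha+o_p(1)$ under $P_\theta$ satisfies*
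$$
\limsup_{n\to\infty}E_\theta\phi\le\Phi(h-z_\alpha).
$$
*There are tests, depending on $\beta^0$ and $\Gamma$, with $\alpha_\phi\le\alpha$ at $\beta^0$ and $E_\theta\phi\to\Phi(h-z_\alpha)$.*

The bound covers all exact selective tests, and all tests that are asymptotically valid at the sets that are actually selected. In terms of local power, conditioning reduces the sample size from $n$ to $nv(\gamma)/v(0)$. The loss vanishes if and only if $\gamma\to0$.

### 4.1 Attaining the Envelope

Fit a logistic regression of $y$ on an intercept and the columns in $\hat S\setminus\{1\}$. Let $\hat m$ be the vector of fitted probabilities and $\hat\Psi=\mathrm{diag}\{\hat m_i(1-\hat m_i)\}$. Let $\Pi$ be the orthogonal projection onto the columns of $\hat\Psi^{1/2}(\mathbf 1,X_{\hat S\setminus\{1\}})$. Rao's score statistic is
$$
T=\frac{\tilde x_1^\top(y-\hat m)}{\|(I_n-\Pi)\hat\Psi^{1/2}\tilde x_1\|}.\tag{2}
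$$
If $1\notin\hat S$, or if the fit or the ratio is undefined, we set $T=-\infty$.

**Theorem 2.** *Suppose that (A1)–(A3) hold. Fix $h\ge0$ and let $\theta=h/\sqrt{nv(\gamma)}$. Under $P_\theta$, we have $T\to N(h,1)$ in distribution, and*
$$
\sup_{s\in\mathbb R}\Big|P_0(T\le s\mid X,\hat S=S)\big|_{S=\hat S}-\Phi(s)\Big|\to0\quad\text{in probability.}
$$
*The same holds if we also condition on the signs of $\tilde x_j^\top y$ for $j\in\hat S$.*

Thus the test $T>z_\alpha$ has $\alpha_\phi\to\alpha$ in probability and attains the envelope. It needs no knowledge of $\beta^0$, $\Gamma$ or $A$.

**Remark 1.** The true model has no intercept, but our approximation to the conditional law does. In that approximation the labels follow a logistic model with coefficients $\pm2\sqrt{L/n}$ on the selected noise variables and intercept $-2\gamma$. The refitted model contains this one, which is why (2) needs no truncation.

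### 4.2 Where Selective Inference Becomes Impossible

**Theorem 3.** *Suppose that (A1) holds and $\liminf\gamma/\log L>2$. Then, uniformly over all $\beta$ supported on $A$,*
$$
P_\beta\big(\hat S(u)\ne\hat S(y)\text{ for every }u\in\{0,1\}^n\setminus\{y\}\big)\to1 .
$$
*Consequently, every sequence of selective tests of level $\alpha$ has $\sup_\beta E_\beta\phi\le\alpha+o(1)$, with the supremum over the same $\beta$.*

Theorem 3 does not use (A2), so it covers the independent design in Case 1 of Umezu and Takeuchi. When $\log d=O(\sqrt n)$ and (A2) holds, Theorem 1 shows that the constant $2$ in this recovery threshold cannot be lowered.

**Remark 2.** Let $K\asymp n^\kappa$ and $\log d\asymp n^\xi$ with $\kappa,\xi\in(0,1)$. Umezu and Takeuchi work in the rectangle $\kappa<1/3$, $\xi<1/2$. In our design, a fully efficient test with asymptotically correct conditional level exists whenever $\kappa+\xi<1$. No selective test has nontrivial power when $\kappa+\xi>1$.

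**Remark 3.** Data splitting uses a different selection rule, so these bounds do not apply to it. A held-out half of the sample carries information $nv(0)/2$, whatever the value of $K$. Since $v(\gamma)\le e^{-\gamma/2}/4$, this exceeds $nv(\gamma)$ whenever $\gamma>2\log\{1/(2v(0))\}$. Beyond a constant value of $\gamma$, screening on the full sample therefore leaves less for inference than splitting does.

## 5 Theoretical Analysis

In Sections 5.1–5.3 we assume (A1)–(A3) and write $v=v(\gamma)$ and $r=(1+\gamma)^{-1/2}$. Throughout, $q(s)=\bar\Phi^{-1}(s/2)$ for $0<s\le1$. This function is convex and decreasing, and $q(e^{-L})^2=2L-O(\log L)$.

### 5.1 Comparison with a Gaussian Channel

Consider one observation under $P_0$. Let $Y$ be its label, and let $x\sim N(0,I_{a-1})$ be its regressors in $A\setminus\{1\}$ after whitening. In the next lemma $\eta$ denotes its linear predictor, a fixed linear function of $x$. With an independent $G\sim N(0,1)$, put
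$$
t=\sqrt\gamma\,(2Y-1)+G,\qquad \ell=\eta+2\sqrt\gamma\,t,\qquad \mathcal E=\{|\eta|\le1,\ |t|\le r\}.
$$

**Lemma 1.** *We have $P(Y=1\mid x,t)=\psi'(\ell)$ and $v=E\psi''(\ell)\asymp re^{-\gamma/2}$, and $v<v(0)$ if $\gamma>0$. The density $f$ of $(x,t)$ with respect to the standard normal law satisfies $f\psi''(\ell)\le e^{-\gamma/2}/4$. On $\mathcal E$ we have $|\ell|\le3$ and $f\asymp e^{-\gamma/2}$. Moreover, $P(\mathcal E)\asymp v$.*

*Proof.* Bayes' rule gives the first claim, and
$$
f=e^{-\gamma/2}\{\psi'(\eta)e^{\sqrt\gamma t}+(1-\psi'(\eta))e^{-\sqrt\gamma t}\}=e^{-\gamma/2}\frac{\cosh(\ell/2)}{\cosh(\eta/2)} .
$$
Since $\psi''(\ell)=1/\{4\cosh^2(\ell/2)\}$, this gives $v=E\psi''(\ell)$ and the claims about $f$. The set $\mathcal E$ has standard normal measure of order $r$. Hence $P(\mathcal E)\asymp re^{-\gamma/2}$ and $v\ge cre^{-\gamma/2}$. The matching upper bound follows from (1), because $1/\cosh$ is bounded and integrable. Finally, $v(0)-v=E\{\psi'(\ell)-\psi'(\eta)\}^2$ by the law of total variance. ∎

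By Lemma 1 and (A3), we have $nv^2\to\infty$, and there is $\varepsilon>0$ with $v\ge L^{-1+2\varepsilon}$ for large $n$. Put $\Delta=nL^{-1+\varepsilon}$. Since $k=\gamma n/L$ and $\gamma=O(\log L)$,
$$
K\log L=o(\Delta),\qquad \Delta\le nvL^{-\varepsilon}.\tag{3}
$$

Let $R\subset B$ index the $k$ largest values of $|\tilde x_j^\top y|$ among $j\in B$, and let $s_j=\mathrm{sgn}(\tilde x_j^\top y)$ for $j\in R$. If $y=0$, make any fixed choice. Let $P$ be the law of $(X_{-1},y,R,s)$ under $P_0$.

We define a second law $Q$ on the same space. The pair $(X_{A\setminus\{1\}},y)$ has its law under $P_0$. Independently, $(R,s)$ is uniform over the $2^k\binom Dk$ signed subsets of $B$ of size $k$. Given these variables, the columns in $B$ are independent, with
$$
\tilde x_j\sim N(s_j\mu y,I_n)\quad(j\in R),\qquad \tilde x_j\sim N(0,I_n)\quad(j\notin R),\qquad \mu=2\sqrt{L/n}.
$$
Under either law, define
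$$
t_i=k^{-1/2}\sum_{j\in R}s_jx_{ij}-\sqrt\gamma,\qquad \ell_i=\eta_i+2\sqrt\gamma\,t_i,\qquad m_i=\psi'(\ell_i).\tag{4}
$$
Note that $\mu\sqrt k=2\sqrt\gamma$. Under $Q$, given $(R,s)$, the triples $(y_i,\eta_i,t_i)$ are therefore independent copies of $(Y,\eta,t)$. Also under $Q$, given $(X_{-1},R,s)$, the labels are independent with log odds $\eta_i+\mu\sum_{j\in R}s_jx_{ij}-k\mu^2/2=\ell_i$.

**Lemma 2.** *The Kullback–Leibler divergence satisfies $\mathrm{KL}(P\|Q)=O(k\log L)$.*

*Proof.* On the support of $P$,
$$
\log\frac{dP}{dQ}=\log\left\{2^k\binom Dk\right\}+\frac{k\mu^2}2\|y\|^2-\mu\sum_{j\in R}|\tilde x_j^\top y| .
$$
The first term is at most $k(L+2)$, and the second has mean $kL$.

Given $y\ne0$, the variables $Z_j=\tilde x_j^\top y/\|y\|$, $j\in B$, are independent and standard normal. Thus $\min_{j\in R}|Z_j|=q(V_{(k)})$, where $V_{(k)}$ is the $k$th smallest of $D$ independent uniform variables. Since $EV_{(k)}=k/(D+1)\le e^{-L}$, Jensen's inequality gives $Eq(V_{(k)})\ge q(e^{-L})$.

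Next apply $\sqrt w\ge1+(w-1)/2-(w-1)^2/2$ to $w=2\|y\|^2/n$, which has mean $1$ and variance $1/n$. This gives $\mu E\|y\|\ge\sqrt{2L}\,\{1-1/(2n)\}$. Hence the subtracted term has mean at least $k\{2L-O(\log L)\}$, and the leading terms cancel. ∎

Call a sequence of events $F$ *negligible* if $Q(F)\le Ce^{-c\Delta}$. The data processing inequality gives
$$
P(F)\log\{1/Q(F)\}\le\mathrm{KL}(P\|Q)+\log2 .
$$
By Lemma 2 and (3), negligible events have $P$-probability tending to zero. This remains true if both laws are extended by the same Markov kernel, since the divergence does not change.

We also need a version of $m$ that does not use the signs. Let $\bar m$ be defined by (4) with $s_j$ replaced by $\bar s_j=\mathrm{sgn}(\mathbf 1^\top\tilde x_j)$. It is a function of $(X_{-1},R)$.

**Lemma 3.** *The following hold under $P_0$.*

1. *$\|m-\bar m\|_1=o_p(nv)$.*
2. *Both $\|y-\bar m\|^2$ and $\sum_im_i(1-m_i)$ equal $nv\{1+o_p(1)\}$.*
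3. *If $w\in[-1,1]^n$ is conditionally independent of $y$ given $(X_{-1},R,s)$, then $w^\top(y-\bar m)=o_p(nv)$.*

*Proof.* Let $M$ be the number of $j\in R$ with $\bar s_j\ne s_j$. Since $\psi'$ is $1/4$-Lipschitz,
$$
\|m-\bar m\|_1\le\mu\sqrt n\,\|X_R\|\sqrt M .
$$
Under $Q$, we have $X_R=\mu ys^\top+H$ with $H$ a standard Gaussian matrix, and $Q(\|H\|>3\sqrt n)\le e^{-n/2}$. So $\|X_R\|\le C\sqrt{n(1+\gamma)}$ outside a negligible event.

We bound $M$ directly under $P$. Let $N=\|y\|^2$. Given $y$ and all the $Z_j$, the variable $\mathbf 1^\top\tilde x_j$ has law $N(Z_j\sqrt N,\ n-N)$. With probability tending to one, $N\ge n/3$ and $\min_{j\in R}|Z_j|\ge\sqrt L$; the latter follows from Markov's inequality for $V_{(k)}$. On this event each sign is wrong with conditional probability at most $\bar\Phi(\sqrt{L/2})\le e^{-L/4}$. Hence $M=O_p(ke^{-L/4})$, and
$$
\|m-\bar m\|_1=O_p\{n(1+\gamma)e^{-L/8}\}=o_p(n/L).
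$$
This proves part 1. It now suffices to prove parts 2 and 3 with $m$ in place of $\bar m$.

Under $Q$, each sum in part 2 has independent terms in $[0,1]$ with mean $v$. By Chernoff's bound, a relative deviation of any fixed size has probability at most $2e^{-cnv}$, which is negligible.

For part 3, generate $w$ under $Q$ by the same kernel from $(X_{-1},R,s)$. Given these variables and $w$, the terms $w_i(y_i-m_i)$ are independent, centered and bounded by one. Their total variance is at most $2nv$ outside a negligible event. For fixed $\delta>0$, Bernstein's inequality then shows that $\{|w^\top(y-m)|>\delta nv\}$ is negligible. ∎

### 5.2 Proof of Theorem 1

Steps 1–3 allow $h\ge0$ and treat both forms of conditioning, because Theorem 2 uses them too.

**Step 1: a convenient form of the alternative.** Let $p=\psi'(\eta)$, applied coordinatewise. Define a law $\tilde P$ as follows. Draw $(X_{-1},y)$ from $P_0$, draw $\zeta\sim N(0,I_n)$ independently, and set
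$$
g=\zeta+\theta(y-p).
$$
For one observation, the log density ratio of $P_\theta$ to $\tilde P$ is
$$
\Lambda_i=\tfrac12\theta^2(y_i-p_i)^2-\{\psi(\eta_i+\theta g_i)-\psi(\eta_i)-\theta g_ip_i\}\in[-\theta^2g_i^2/8,\ \theta^2/2].
$$
The squared Hellinger distance for one observation is therefore $\tilde E(e^{\Lambda_i/2}-1)^2\le C\theta^4$. Since $n\theta^4=h^4/(nv^2)\to0$, the total variation distance between $P_\theta$ and $\tilde P$ tends to zero. We may thus work under $\tilde P$.

**Step 2: conditioning on the selected noise variables.** Let $\omega$ be either $R$ or $(R,s)$. Let $\nu$ be the conditional law of $y$ given $(X_{-1},\omega)$ under $P_0$. Given $(X_{-1},y,\zeta)$, draw $y'$ and $y''$ independently from $\nu$.

The three vectors $y,y',y''$ are conditionally independent and identically distributed given $(X_{-1},\omega)$. They share the same $\bar m$, and Lemma 3 applies to each of them. The vector $\zeta$ is independent of $(X_{-1},y,y',y'')$. For $u\in\{0,1\}^n$, put
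$$
W(u)=\frac{g^\top(u-\bar m)}{\sqrt{nv}}=\frac{\zeta^\top(u-\bar m)}{\sqrt{nv}}+h\,\frac{(y-p)^\top(u-\bar m)}{nv}.\tag{5}
$$

For $u=y'$ or $u=y''$, the last term is $o_p(1)$, by part 3 of Lemma 3 with $w=y-p$. By parts 2 and 3, the Gram matrix of $y'-\bar m$ and $y''-\bar m$ is $nv\{I_2+o_p(1)\}$. Hence $(W(y'),W(y''))\to N(0,I_2)$ in distribution. For fixed $z$, the random variable $\nu(W\le z)$ thus has mean tending to $\Phi(z)$ and second moment tending to $\Phi(z)^2$. By monotonicity,
$$
\sup_z|\nu(W\le z)-\Phi(z)|\to0\quad\text{in probability.}\tag{6}
$$

For $u=y$, Lemma 3 gives
$$
(y-p)^\top(y-\bar m)=\|y-\bar m\|^2+(\bar m-p)^\top(y-\bar m)=nv\{1+o_p(1)\}.
$$
It follows from (5) that
$$
W(y)\to N(h,1)\quad\text{in distribution.}\tag{7}
$$

**Step 3: the full selection event.** Let $\mathcal G$ be the set of $u\in\{0,1\}^n$ such that
$$
\mathrm{sgn}\{(\Gamma\beta_A^0)_j\}\,\tilde x_j^\top u>\max_{l\in B}|\tilde x_l^\top u|\quad\text{for every }j\in A .
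$$
Gaussian integration by parts gives $E_0[x_{ij}y_i]=v(0)(\Gamma\beta^0_A)_j$ for $j\in A$. For $u=y$ or $u=y'$, the triple $(X_{-1},\zeta,u)$ has the null law of $(X_{-1},g,y)$. Replacing $\zeta$ by $g$ changes $\tilde x_1^\top u$ by at most $\sigma\theta n=o(n)$. By (A2) and the law of large numbers, the left side is therefore at least $cn$ with probability tending to one. The right side is $O_p(\sqrt{n\log d})=o_p(n)$. Hence $\tilde P(y\in\mathcal G)\to1$, and $\nu(\mathcal G)\to1$ in probability.

Let $\mathcal C$ be the set of responses giving the observed $\omega$. Let $\mathcal C^*$ be the set giving the observed $\hat S$, together with its signs if $\omega$ includes signs. When $y\in\mathcal G$, we have
$$
\mathcal C\cap\mathcal G\subset\mathcal C^*\subset\mathcal C .
$$
The null conditional law $\nu^*$ given $X$ and the selection event is the product Bernoulli law with means $p$, conditioned on $\mathcal C^*$. The law $\nu$ is the same product law conditioned on $\mathcal C$. So their total variation distance is at most $1-\nu(\mathcal G)$, and (6) also holds for $\nu^*$.

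**Step 4: the most powerful test.** Given $(X,\hat S)$, the likelihood ratio of $P_\theta$ to $P_0$ at $u$ is proportional to $e^{\theta g^\top u}$, which increases with $W(u)$. By the Neyman–Pearson lemma, the most powerful conditional test of level $\alpha'\in(0,1)$ rejects when $W$ exceeds an upper $\alpha'$-quantile under $\nu^*$, with randomization at equality. By Step 3 this quantile tends to $z_{\alpha'}$ in probability. By (7) the power tends to $\Phi(h-z_{\alpha'})$. Taking $\alpha'=\alpha$ proves attainment.

Now suppose $\alpha_\phi\le\alpha+o_p(1)$, and let $\alpha'>\alpha$. The test $\phi\,1\{\alpha_\phi\le\alpha'\}$ has conditional level $\alpha'$ in every cell, and its power differs from that of $\phi$ by $o(1)$. Thus $\limsup E_\theta\phi\le\Phi(h-z_{\alpha'})$. Letting $\alpha'\downarrow\alpha$ completes the proof. ∎

### 5.3 Proof of Theorem 2

**Lemma 4.** *Under $P_0$, with probability tending to one, the logistic regression of $y$ on $(\mathbf 1,X_{A\setminus\{1\}},X_R)$ has a maximum likelihood estimator. Its fitted probabilities satisfy $\|\hat m-m\|_1=o_p(nv)$.*

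*Proof.* It suffices to prove this under $Q$ outside negligible events. Condition on $(R,s)$. Whiten $X_{A\setminus\{1\}}$, and multiply $X_R$ on the right by an orthogonal matrix with first column $s/\sqrt k$. The regressors then span the same space as an $n\times K$ matrix $F$ whose rows $F_i$ are independent copies of $(1,x,t,G')$. Here $G'\sim N(0,I_{k-1})$ is independent of $(x,t,Y)$.

A row has density $f$ with respect to the law of $F^\circ=(1,G^\circ)$, where $G^\circ\sim N(0,I_{K-1})$. Given $F$, the labels follow a logistic model with log odds $\ell_i=F_i^\top b^*$ for a deterministic vector $b^*$. The log-likelihood at $b^*+e$, minus its value at $b^*$, is
$$
e^\top F^\top(y-m)-\mathcal D(e),\qquad \mathcal D(e)=\sum_i\{\psi(\ell_i+F_i^\top e)-\psi(\ell_i)-m_iF_i^\top e\}.\tag{8}
$$

*The linear term.* Let $\|e\|=1$ and $0\le\lambda\le1$. The inequality $\exp(z)\le1+z+z^2\exp|z|$ and Lemma 1 give
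$$
E_Q\exp\{\lambda(y_i-m_i)F_i^\top e\}\le1+\lambda^2E_Q\big[\psi''(\ell_i)(F_i^\top e)^2\exp|F_i^\top e|\big]\le1+C\lambda^2\exp(-\gamma/2).
$$
Take $\lambda^2=\Delta\exp(\gamma/2)/n$, which is at most one by (3). Apply Markov's inequality on a $1/2$-net of the sphere with at most $5^K$ points. Outside a negligible event,
$$
\|F^\top(y-m)\|\le C\sqrt{n\Delta\exp(-\gamma/2)}\le Cnv\,r^{-1/2}L^{-\varepsilon/2}=o(nvr^2).\tag{9}
$$
The last step uses $r^{-2}=O(\log L)$.

*The curvature.* For a unit vector $e$, we have $e^\top F^\circ\sim N(e_1,1-e_1^2)$. Hence $P(|e^\top F^\circ|\le\rho)\le C\rho$ for $\rho\le1/2$, uniformly in $e$. Take $\rho=c_0r$ with $c_0$ a small constant. Lemma 1 then gives
$$
Q(|F_i^\top e|\le\rho\mid\mathcal E)\le C\rho/r\le1/4 .
$$
By Chernoff's bound, the number $n_0$ of rows satisfying $\mathcal E$ is at least $cnv$ outside a negligible event. Given their indices, these rows are independent and have the conditional law given $\mathcal E$.

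We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5). For a class of sets with shatter function $\mathcal S$, it bounds the probability of a uniform deviation above $\delta$ by $8\mathcal S(n_0)\exp(-n_0\delta^2/32)$. A slab is an intersection of two half-spaces, so here $\log\mathcal S(n_0)=O\{K\log(n_0/K)\}=o(n_0)$. Take $\delta=1/4$. Outside a negligible event, every unit vector $e$ has $|F_i^\top e|>\rho$ for at least $n_0/2$ of these rows.

Each such row has $|\ell_i|\le3$ and contributes at least $c\rho^2$ to $\mathcal D(e)$. All other terms are nonnegative. Thus $\inf_{\|e\|=1}\mathcal D(e)\ge cnvr^2$.

*Conclusion.* By (9), the concave function (8) is negative on the unit sphere. It vanishes at zero, so it has a global maximizer $\hat e$ in the unit ball, and
$$
\mathcal D(\hat e)\le\|F^\top(y-m)\|=o(nv).
$$
The $i$th term $\delta_i$ of $\mathcal D(\hat e)$ is the divergence between Bernoulli laws with means $m_i$ and $\hat m_i$. It dominates their squared Hellinger distance, which gives
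$$
|\hat m_i-m_i|\le2\sqrt{\min(m_i,1-m_i)\,\delta_i}+\delta_i .
$$
Outside a negligible event, $\sum_i\min(m_i,1-m_i)\le2\sum_im_i(1-m_i)\le4nv$. The Cauchy–Schwarz inequality now gives $\|\hat m-m\|_1=o(nv)$. ∎

We return to the construction of Section 5.2. Let $u$ be $y$ or $y'$, and compute the fit of Lemma 4 from $(X_{-1},u)$. When $u\in\mathcal G$, this is the fit used in (2). By the likelihood equations and the definition of $\Pi$, we may then replace $\tilde x_1$ by $g$ in (2).

The fit is independent of $\zeta$. By Lemmas 3 and 4,
$$
\|\hat m-\bar m\|^2\le\|\hat m-\bar m\|_1=o_p(nv).
$$
It follows that
$$
g^\top(\hat m-\bar m)=O_p(\|\hat m-\bar m\|)+O(\theta\|\hat m-\bar m\|_1)=o_p(\sqrt{nv}).
$$
The same lemmas give $\mathrm{tr}\,\hat\Psi=nv\{1+o_p(1)\}$. Since $\Pi$ has rank at most $K$ and $\|\hat\Psi\|\le1$,
$$
\zeta^\top\hat\Psi\zeta=nv\{1+o_p(1)\},\qquad\|\Pi\hat\Psi^{1/2}\zeta\|^2=O_p(K),\qquad\theta\|\hat\Psi^{1/2}(y-p)\|=O_p(1).
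$$
The denominator is therefore $\sqrt{nv}\{1+o_p(1)\}$, and $T(u)=W(u)+o_p(1)$.

For $u=y$, (7) gives $T\to N(h,1)$. For $u=y'$, Markov's inequality gives $\nu(|T-W|>\delta)\to0$ in probability for every $\delta>0$. Together with (6) and Step 3, this proves the conditional statement, with or without signs. ∎

### 5.4 Proof of Theorem 3

We condition on $y$ and use only the randomness of $X_B$, so all bounds are uniform in $\beta$. Let $N=\|y\|^2$. We may assume that $|N-n/2|\le n^{2/3}$. The vector $u=0$ need not be considered, since $\hat S(0)=\emptyset$.

**Step 1: the range of the thresholds.** For nonzero $u\in\{0,1\}^n$, the variables
$$
V_j(u)=2\bar\Phi(|\tilde x_j^\top u|/\|u\|),\qquad j\in B,
$$
are independent and uniform. Put $\pi_-=4^{-n}/D$ and $\pi_+=8n/D$. For large $n$ we have $1\le n/k\le L$, so $8e^{-L}\le\pi_+\le8Le^{-L}$. Thus $\tau=q(\pi_+)$ satisfies $\tau^2/(2L)\to1$.

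For each $u$, a union bound gives $P\{V_{(1)}(u)<\pi_-\}\le4^{-n}$, and Chernoff's bound gives $P\{V_{(n)}(u)>\pi_+\}\le e^{-3n}$. Hence the event
$$
\mathcal H=\{\pi_-\le V_{(1)}(u)\le V_{(n)}(u)\le\pi_+\text{ for every }u\ne0\}
$$
has probability tending to one.

**Step 2: one column.** Fix $u\notin\{0,y\}$. Let $\varrho=u^\top y/(\|u\|\|y\|)\in[0,1)$, and put
$$
\kappa=\sqrt{(1-\varrho)/(1+\varrho)},\qquad \chi=\tau\kappa,\qquad J=\exp\{-\max(\chi,\chi^2)/2\}.
$$
We claim that, for large $n$,
$$
P\{V_j(y)\le\pi,\ V_j(u)\le\pi\}\le J\pi\qquad(0<\pi\le\pi_+).\tag{10}
$$
Let $Z,Z'$ be standard normal with correlation $\varrho$. By symmetry, the left side equals $2P\{|Z'|\ge|Z|\ge q(\pi)\}$. Also,
$$
P(|Z'|\ge|Z|\mid Z)=\bar\Phi(\kappa|Z|)+\bar\Phi(|Z|/\kappa).
$$
Since $q(\pi)\ge\tau$, the left side of (10) is at most $\pi\{2\bar\Phi(\chi)+2\bar\Phi(\tau/\kappa)\}$.

We use Mills' inequality $2\bar\Phi(z)\le0.8e^{-z^2/2}/z$, and assume $\tau\ge5$. If $\chi\le1$, the factor in braces is at most $1-0.68\chi+\chi/\tau^2\le e^{-\chi/2}$. If $\chi\ge1$, it is at most $(0.8+1/\tau)e^{-\chi^2/2}\le e^{-\chi^2/2}$, because $\tau/\kappa\ge\tau\ge\chi$. This proves (10).

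**Step 3: one competing response.** Suppose that $\hat S(u)=\hat S(y)$, and let $k'=|\hat S\cap B|\in[k,K]$. Then the $k'$ smallest values of $V_j(y)$ and of $V_j(u)$ occur at the same indices.

Consider the grid of points $\pi_+(1+1/n)^{-i}$, $i\ge0$, that are at least $\pi_-$. It has $O(n^2)$ points. On $\mathcal H$, let $\pi$ be the smallest grid point that is at least $\max\{V_{(k')}(y),V_{(k')}(u)\}$, and let $\pi'=\pi/(1+1/n)$. Then $k'$ columns have both values at most $\pi$. Moreover, either all other columns have $V_j(y)>\pi'$, or all have $V_j(u)>\pi'$.

For fixed $k'$ and $\pi$, (10) bounds the probability of this by
$$
2\binom D{k'}(J\pi)^{k'}(1-\pi')^{D-k'}\le2(1+1/n)^{k'}J^{k'}\le2eJ^k .
$$
The first inequality holds because a binomial probability is at most one. Summing over $k'$ and $\pi$, we obtain
$$
P\{\hat S(u)=\hat S(y),\ \mathcal H\mid y\}\le Cn^2J^k.\tag{11}
$$

**Step 4: all competing responses.** Suppose that $u$ is obtained from $y$ by deleting $l_1$ ones and adding $l_2$ ones, and let $l=l_1+l_2$. Then
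$$
\varrho^2=\frac{N-l_1}N\cdot\frac{N-l_1}{N-l_1+l_2}\le\frac N{N+l_1}\cdot\frac N{N+l_2}\le\frac N{N+l}.
$$
Hence $\kappa^2\ge(1-\varrho^2)/4\ge l/\{4(N+l)\}$.

Choose $c_1>2$ with $\gamma\ge c_1\log L$ for large $n$. Then choose $\varepsilon>0$ with
$$
(1+\varepsilon)(2+4\varepsilon)<(1-\varepsilon)c_1 .
$$
For large $n$ and all $l$, we have $\chi^2\ge\chi_l^2:=(1-\varepsilon)Ll/(n+2l)$. Thus $J^k\le\exp(-I_l)$, where $I_l=k\max(\chi_l,\chi_l^2)/2$. This sequence increases with $l$ and satisfies
$$
I_l\ge\frac{(1-\varepsilon)\gamma l}{2+4l/n},\qquad I_l\ge c\gamma l\sqrt{\frac n{Ll}} .\tag{12}
$$
There are at most $\exp(H_l)$ vectors at Hamming distance $l$ from $y$, where $H_l=l\log(en/l)$. We compare $H_l$ with $I_l$ in three ranges.

- If $l\ge\varepsilon n$, then $H_l\le l\log(e/\varepsilon)$. The first bound in (12) gives $H_l/I_l=O(1/\gamma)$.
- If $nL^{-1-\varepsilon}\le l<\varepsilon n$, then $H_l\le l\{1+(1+\varepsilon)\log L\}$. By the first bound in (12) and the choice of $\varepsilon$, the ratio $H_l/I_l$ is at most a constant below one.
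- If $l<nL^{-1-\varepsilon}$, put $w=n/(Ll)>L^\varepsilon$. Then $H_l=l\log(eLw)\le Cl\log w$. The second bound in (12) gives $H_l/I_l\le C(\log w)/\sqrt w$, which tends to zero uniformly.

So there is $\delta>0$ such that $H_l\le(1-\delta)I_l$ for all $l$ and all large $n$. Summing (11) over $u$ gives at most $Cn^3\exp(-\delta I_1)$.

It remains to check that $I_1/\log n\to\infty$. By (12), $I_1\ge c\gamma\sqrt{n/L}$. If $L\le\sqrt n$, this is at least $cn^{1/4}$. Otherwise $\gamma\ge\log n$, and $n/L\to\infty$ by (A1). This proves the first assertion.

On the event in the theorem, the cell of $y$ is $\{y\}$. Every logistic model gives this point positive probability, so $\phi(X,y)=\alpha_\phi\le\alpha$ there. The bound on power follows. ∎

## 6 Concluding Remarks and Future Research

In the Gaussian design studied here, conditioning on the output of marginal screening acts asymptotically like revealing every label through a Gaussian channel. Under (A1)–(A3), the limit for fully efficient selective inference is $K\log(d/K)=o(n)$. In the range of $d$ considered by Umezu and Takeuchi, this lies well beyond $K^3=o(n)$. Past that limit, the information decays exponentially in $\gamma$. It is gone once $K\log(d/K)$ exceeds $(2+\varepsilon)n\log\log(d/K)$.

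Several cases remain open. We do not treat the window $\gamma=(2+o(1))\log L$. When $\log d$ is much larger than $\sqrt n$, we also leave out the values of $\gamma$ between $\log n$ and $2\log L$. Theorem 2 holds for each fixed null parameter satisfying (A2), and in probability over $(X,\hat S)$; it does not give the level on every cell. Theorems 1 and 2 do not cover tests of variables at the selection boundary. Finally, the comparison in Lemma 2 uses independent Gaussian noise columns. It would be useful to know what replaces $v(\gamma)$ for correlated columns, such as those arising from high order interactions.
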